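# The price of linearity in robust peak-to-peak estimation under gain-bounded dynamic uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much worst-case accuracy is lost when a robust estimator is required to be linear. We consider a scalar output of a linear system of order $n$ and spectral radius at most $\sigma<1$, subject to peak-bounded inputs and $m$ uncertainty blocks. Each block is known only to satisfy a small-gain integral quadratic constraint (IQC) with forgetting rate $\rho<1$. If the uncertainty amplifies the worst-case level of each block input by at most $\kappa$, then the best linear time-invariant estimator is within a factor $O(\kappa m(1+N))$ of the best causal estimator over the infinite horizon, where $N=n(1-\rho)/(1-\sigma)$. For $n\ge3$, a loss of order $N$ occurs already with one scalar block outside any feedback loop. The whole bound is attained up to a constant if $m,n\ge3$ and $\rho\le1/m$. In contrast, for fixed $n$, $\sigma$ and $\rho>0$, and without feedback around the uncertainty, the largest loss is $\exp\big((1+o(1))\sqrt{2\ln(1/\rho)\ln m}\,\big)$ as $m\to\infty$.

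## I. Introduction

Output-feedback model predictive control (MPC) needs estimates whose errors are bounded at every time, since these bounds determine the constraint tightening. For dynamic uncertainties described by IQCs, Schwenkel, Köhler, Müller and Allgöwer [1] showed that a linear estimator with a minimal certified peak-to-peak bound can be computed by one semidefinite program. Their MPC scheme then interpolates between this estimate and the previous prediction, with a weight chosen online. The estimate that is actually used is therefore nonlinear in the data. This raises a question: *can such an interpolation, or any other nonlinear estimator, beat all linear estimators in the worst case, and by how much?*

We answer it for small-gain IQCs. For one block outside any feedback loop and $n\ge3$, the largest possible improvement is of order $1+N$. Here $N$ is roughly the number of memory lengths of the uncertainty that fit into the longest settling time of a system of order $n$. The interpolation mechanism of [1], with the weight chosen to minimize the error bound, attains this order. In particular, the improvement is unbounded even among third-order systems with one sector-bounded uncertainty.

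The upper bound is not obvious, because an IQC imposes a nonconvex constraint at each of infinitely many times. We construct one bounded periodic input that leaves slack in all these constraints after a transient. The argument extends to several blocks and to feedback with bounded amplification. We also determine the growth with the number of blocks when the uncertainty has memory and there is no feedback around it.

*Related work.* A linear functional on a symmetric convex set can be recovered optimally by a linear method [2]. This underlies nominal $\ell_\infty$ estimation [3], [4]. If disturbance and uncertainty share one IQC on the observation interval, the consistent states form an ellipsoid whose center is generated by a linear filter [5]. With a separate peak bound on the disturbance, the admissible signals no longer form a convex set. The IQC syntheses [1], [6], [7] optimize over linear estimators from the outset. In statistics, Cai and Low [8] showed that linear procedures are governed by the convex hull of the parameter set and can be far from optimal. Lemma 1 below is the deterministic form of their observation. Nonlinear minimax estimators that learn a fixed unknown model are studied in [9], whereas our uncertainty may vary arbitrarily in time. We are not aware of earlier bounds on the infinite-horizon gap in the IQC setting. Our main external tool is Ball's plank theorem [10].

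*Outline.* Section II states the problem and Section III proves the general upper bound. Section IV shows that interpolation attains it. Section V treats many blocks with memory, and Section VI discusses implementation and scope.

*Notation.* Signals vanish at negative times, $|\cdot|$ is the Euclidean norm, and $[a;b]$ is a stacked vector. The unit delay is $\zeta$. We write $\|a\|_{\mathrm{peak}}\triangleq\sup_t|a_t|$ and, with $0^0=1$,
$$\|a\|_t^2\triangleq\sum_{j\ge0}\rho^{2j}|a_{t-j}|^2 .$$
Note that $\|a\|_t\ge|a_t|$ and $\|a\|_t\ge\rho\|a\|_{t-1}$.

## II. Problem Setup

Consider the system
$$
\begin{aligned}
x_{t+1}&=Ax_t+B^pp_t+B^ww_t,\qquad x_0=0\in\mathbb R^n,\\
[q_t;z_t;y_t]&=Cx_t+D^pp_t+D^ww_t,
\end{aligned}\tag{1}
$$
with $\|w\|_{\mathrm{peak}}\le1$. The scalar $z_t$ is to be estimated from $y$. Several outputs can be treated one at a time, as in [1, Remark 2]. Known components of $w$, such as control inputs, are included in $y$. The uncertainty acts by $p^i=\Delta^i(q^i)$, where $p=[p^1;\dots;p^m]$ and $q=[q^1;\dots;q^m]$ have blocks of arbitrary dimensions.

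**Assumption 1.** All that is known about the causal operators $\Delta^i$ is that, for a given $\rho\in[0,1)$,
$$\|p^i\|_t\le\|q^i\|_t\qquad\text{for all }i,t.\tag{2}$$

For $\rho>0$, this is the IQC of [1, Definition 1] with the identity filter, multiplier $\operatorname{diag}(I,-I)$ and no terminal cost. For $\rho=0$, it is a sector bound. Frequency weights can be absorbed into (1).

Let $\mathcal B$ be the set of pairs $(w,p)$ that satisfy the peak bound and (2). It is symmetric, invariant under delays, and invariant under setting $(w,p)$ to zero after any time. Every pair in $\mathcal B$ is a trajectory for some admissible uncertainty (cf. [11]). Indeed, with $e_t\triangleq(\|q^i\|_t^2-\|p^i\|_t^2)^{1/2}$, the vectors $[\rho e_{t-1};q^i_t]$ and $[e_t;p^i_t]$ have equal norms. Contractive matrices mapping the first to the second define a linear time-varying $\Delta^i$ that satisfies (2) for all inputs.

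The *nominal response* $v$ to an input is the signal $q$ obtained with $p=0$. Let $R_i$ be the supremum of $\|v^i\|_t$ over all $t$ and all inputs of peak at most one.

**Assumption 2.** The spectral radius of $A$ is at most $\sigma<1$. There is $\kappa\ge1$ such that $\|q^i\|_t\le\kappa R_i$ on $\mathcal B$ for all $i,t$.

We call (1) *feedback-free* if $p$ does not affect $q$, in which case $\kappa=1$. If $m=1$ and the channel from $p$ to $q$ has gain $g<1$ in the seminorms $\|\cdot\|_t$, then $\|q\|_t\le\|v\|_t+g\|q\|_t$, so one can take $\kappa=1/(1-g)$. We set
$$N\triangleq n\,\frac{1-\rho}{1-\sigma}.$$
If $\sigma\le\rho$, as in the design of [1], then $N\le n$.

An estimator is a sequence of maps $(y_0,\dots,y_t)\mapsto\hat z_t$, and its *error* is $\sup_{\mathcal B}\sup_t|z_t-\hat z_t|$. Let $\gamma_{\mathrm{nl}}$ be the infimal error over all estimators, and $\gamma_{\mathrm{lin}}$ the infimal error over all linear, possibly time-varying, estimators. Our goal is to compare these two numbers.

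## III. Guarantee for linear estimators

In this section, we reduce the comparison to an input design problem and solve it. A *mixture* is a probability distribution on finitely many elements of $\mathcal B$, and $\mathbb E$ denotes its mean. A mixture is *silent until $T$* if $\mathbb Ey_t=0$ for all $t\le T$.

**Lemma 1.** We have
$$\gamma_{\mathrm{lin}}=\sup\{|\mathbb Ez_T|:\ T\ge0,\ \text{mixtures silent until }T\}.\tag{3}$$
If this value is finite, it is attained by a time-invariant estimator $\hat z_t=\sum_{j=0}^tL_jy_{t-j}$.

*Proof.* A linear estimator has $\mathbb E\hat z_T=0$ on a silent mixture. Hence its error is at least the right-hand side $\bar\gamma$ of (3).

Conversely, let $\bar\gamma<\infty$. Let $\mathcal P$ be the set of all pasts $(w_{t-j},p_{t-j})_{j\ge0}$ of elements of the convex hull of $\mathcal B$. It is symmetric, and it is convex because two pasts can be aligned by a delay. The current output $z$ and the measured past $Y$ are linear maps on the span of $\mathcal P$. On $\ker Y$, $|z|$ is at most $\bar\gamma$ times the Minkowski functional of $\mathcal P$.

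By the Hahn–Banach theorem, $z|_{\ker Y}$ has a linear extension $e$ with $|e|\le\bar\gamma$ on $\mathcal P$. Since $z-e$ vanishes on $\ker Y$, it is a linear functional of the finitely supported sequence $Y$. Thus $z-e=\sum_jL_jy_{t-j}$. ∎

Next, we turn a silent mixture into two actual trajectories with equal measurements.

**Lemma 2.** Consider a mixture that is silent until $T$. Suppose that the nominal response $v$ to some input $u$ with $\|u\|_{\mathrm{peak}}\le1$ satisfies
$$\|v^i\|_t\ge\delta\,\mathbb E\|q^i\|_t\qquad\text{for all $i$ and }t\le T,\tag{4}$$
where $\delta>0$. Then $|\mathbb Ez_T|\le(1+2/\delta)\gamma_{\mathrm{nl}}$.

*Proof.* Let $\theta\triangleq\delta/(2+\delta)$. Define $(w^\pm,p^\pm)\triangleq(1-\theta)(u,0)\pm\theta\,\mathbb E(w,p)$ up to time $T$, and zero afterwards. For $t\le T$,
$$\|q^{\pm,i}\|_t\ge\big((1-\theta)\delta-\theta\big)\mathbb E\|q^i\|_t=\theta\,\mathbb E\|q^i\|_t\ge\|p^{\pm,i}\|_t .$$
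Both pairs therefore belong to $\mathcal B$. Their measurements agree up to time $T$, while their values of $z_T$ differ by $2\theta|\mathbb Ez_T|$. ∎

The key step is that one input provides this slack at all late times.

**Lemma 3.** Let the spectral radius of $A$ be at most $\sigma<1$. There are a periodic input of peak at most one and a time $t_0$ such that the nominal response satisfies
$$\|v^i\|_t\ge\frac{R_i}{8m(9N+1)}\qquad\text{for all $i$ and }t\ge t_0 .$$

The proof is deferred to the Appendix.

**Theorem 1.** Let Assumptions 1 and 2 hold. Then
$$\gamma_{\mathrm{lin}}\le\big(1+16\,\kappa m(9N+1)\big)\,\gamma_{\mathrm{nl}}.\tag{5}$$

*Proof.* Delay any mixture in (3) by $t_0$. Then $\mathbb E\|q^i\|_t$ is zero before $t_0$ and at most $\kappa R_i$ afterwards. The input of Lemma 3 satisfies (4) with $1/\delta=8\kappa m(9N+1)$, and Lemmas 1 and 2 give (5). ∎

The factor depends neither on a horizon nor on the dimensions of $w$, $y$ or the blocks.

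## IV. Nonlinear estimation by interpolation

We now show that a simple estimator attains the order of (5). Suppose that the measurements contain the noisy increment
$$\eta_t=z_t-z_{t-1}+\varepsilon d_t,\qquad|d_t|\le1,\tag{6}$$
and that an estimate $\underline z_t$ with a known error bound $\underline c_t$ is available. Following the initial state interpolation in [1, Section III], set $\hat z_{-1}=\hat c_{-1}=0$ and
$$
\begin{aligned}
\hat z_t&=\nu_t(\hat z_{t-1}+\eta_t)+(1-\nu_t)\underline z_t,\\
\hat c_t&=\nu_t(\hat c_{t-1}+\varepsilon)+(1-\nu_t)\underline c_t .
\end{aligned}\tag{7}
$$
We choose $\nu_t\in\{0,1\}$ to minimize $\hat c_t$. By induction, $|z_t-\hat z_t|\le\hat c_t$. Hence, if every $W$ consecutive times contain a time $k$ with $\underline c_k\le c$, then
$$|z_t-\hat z_t|\le c+\varepsilon W\qquad\text{for all }t.\tag{8}$$

The bound $\underline c_t$ thus only needs to be small now and then. We enforce this with a filter whose output can be large but must pass slowly through zero. For $\ell\ge1$, let
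$$b\triangleq\frac{(1-\sigma)\zeta}{1-\sigma\zeta},\qquad H\triangleq\frac1\ell\sum_{j=1}^\ell b^j,\qquad F\triangleq H(1-b^\ell),\qquad h\triangleq\frac{1-\sigma}{\ell}.$$
The filter $F$ is strictly proper and has a realization of order $2\ell$ with all poles at $\sigma$. For $v=Fu$ and an integer $M\ge1$, define the causal outputs
$$v^j_t\triangleq v_t+\tfrac jM(v_{t+1}-v_t),\qquad j=0,\dots,M-1 .$$

**Lemma 4.**

(i) If $\|u\|_{\mathrm{peak}}\le1$, then every $W\triangleq\lceil M/h^2\rceil$ consecutive times contain a time $k$ such that, for some $j$,
$$|v^j_{k-l}|\le2h/M+4hl\qquad\text{for all }l\ge0 .$$

(ii) There are four inputs with zero sum and peak at most $0.99$ such that the average of $|v^j_t|$ over these inputs is at least $1/14$ for all $j$ and all sufficiently large $t$.

Consider now the feedback-free system with one scalar block
$$w=[u;d],\qquad q=Fu,\qquad z=p,\qquad y=[u;\eta],\tag{9}$$
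together with the linear estimate and online bound
$$\underline z_t=\rho^2(\underline z_{t-1}+\eta_t),\qquad\underline c_t=\sqrt{1-\rho^2}\,\|Fu\|_t+\frac{\varepsilon}{1-\rho^2}.\tag{10}$$

**Theorem 2.** Let $n\ge3$, $\rho,\sigma\in[0,1)$ and $\ell=\lfloor(n-1)/2\rfloor$, so that (9) has order at most $n$. For all sufficiently small $\varepsilon>0$, we have $\gamma_{\mathrm{lin}}\ge1/14$, while the estimator (7), (10) has error at most $12/N$.

Together with Theorem 1, this places the largest ratio $\gamma_{\mathrm{lin}}/\gamma_{\mathrm{nl}}$ for feedback-free systems with one block and $n\ge3$ between $\max\{1,N/168\}$ and $17+144N$. A linear estimator cannot imitate (7), even if it is time-varying, because the times at which $\underline c_t$ is small depend on the input.

The three factors in (5) can also occur simultaneously.

**Theorem 3.** Let $m,n\ge3$, $\kappa\ge1$, $\sigma\in[0,1)$ and $0\le\rho\le1/m$. There is a system satisfying Assumptions 1 and 2 with $\gamma_{\mathrm{lin}}\ge\kappa/14$ for which an estimator of the form (7), with a nonlinear $\underline z$, has error at most $1000/(mN)$.

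Lemma 4 and both theorems are proved in the Appendix.

## V. Many blocks with memory

Theorem 3 lets the memory of the uncertainty shrink as $m$ grows. For feedback-free systems this is unavoidable. Fix $n\ge0$, $\sigma\in[0,1)$ and $\rho\in(0,1)$. Let $\Pi(m)$ be the smallest constant such that $\gamma_{\mathrm{lin}}\le\Pi(m)\gamma_{\mathrm{nl}}$ for all feedback-free systems with these parameters, $m$ blocks and arbitrary signal dimensions.

**Theorem 4.** Under Assumption 1, as $m\to\infty$,
$$\ln\Pi(m)=(1+o(1))\sqrt{2\ln(1/\rho)\ln m}.$$

The proof is in the Appendix. The exponent has the following origin. For $\|v^i\|_t$ to be as small as $\rho^k$, the last $k$ samples must lie in a box of volume about $\rho^{k^2/2}$. It takes about $\rho^{-k^2/2}$ blocks to force this on at least one of them.

## VI. Implementation

The estimator (7), (10) performs the following steps at each time:

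1. Update $v=Fu$ and $\|v\|_t^2=\rho^2\|v\|_{t-1}^2+v_t^2$.
2. Compute $\underline z_t$ and $\underline c_t$ from (10).
3. Keep the prediction if $\hat c_{t-1}+\varepsilon\le\underline c_t$, and otherwise reset to $(\underline z_t,\underline c_t)$.

The reset resembles a zero-velocity update in inertial navigation.

**Remark 1 (Finite order).** Let Assumption 2 hold, and suppose that a component of $w$ enters only $y$, through an invertible matrix. Exciting this component alone shows that the kernel in Lemma 1 is summable. Since $y$ is bounded on $\mathcal B$, truncating the kernel gives finite-dimensional estimators with errors arbitrarily close to $\gamma_{\mathrm{lin}}$. Theorem 1 concerns these true errors. It does not bound the additional conservatism of a particular semidefinite certificate.

**Remark 2 (Scope).** No finite factor exists for general structured uncertainty. Take $p^1=\vartheta w$ and $p^2=\vartheta p^1$ with a repeated parameter $|\vartheta|\le1$, and let $y=[w;p^1]$ and $z=p^2$. Then $y$ determines $z$, so $\gamma_{\mathrm{nl}}=0$. Mixing $(w,\vartheta)=(1,1),(1,-1),(-1,0)$ with weights $\frac14,\frac14,\frac12$ gives $\gamma_{\mathrm{lin}}\ge\frac12$. Our results also do not cover blocks that are known to be linear and time-invariant. We leave open whether the factor $\kappa$ in (5) is needed for $m\le2$, and the exact joint dependence on all parameters for $\rho>1/m$.

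**Example 1.** Take (9) with $\rho=0$, $\ell=1$, $\sigma=0.99$ and $\varepsilon=10^{-7}$. This is a third-order system with $|p_t|\le|q_t|$. Here $h=0.01$ and $W=10^4$, so Lemma 4(i) and (8) bound the error of (7) by $0.0211$. At the frequency where $|\zeta-1|=0.01$, we have $|F|=1/1.99$. Using this frequency in the proofs of Lemma 4(ii) and Theorem 2 gives $\gamma_{\mathrm{lin}}\ge0.24$. Interpolation thus improves on every linear estimator by a factor of more than eleven.

## Appendix

We use two published results in the following forms.

*Plank theorem* [10, Theorem 2]. For linear functionals $\phi_1,\dots,\phi_s$ on a finite-dimensional real normed space, there is a point $u$ in the unit ball with $|\phi_l(u)|\ge\|\phi_l\|/s$ for all $l$.

*Lovász local lemma* [13, Chapter 5]. Consider finitely many events, each mutually independent of all but at most $s-1$ of the others. If each has probability at most $1/(\mathrm es)$, then with positive probability none occurs.

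### Proof of Lemma 3

Let $\tau$ be the smallest positive integer with $\rho^\tau\le\frac12$. Bernoulli's inequality gives $\tau\ge1/(2(1-\rho))$. Set
$$J\triangleq1+\lceil18N\rceil,\qquad K\triangleq(J-1)\tau\ge\frac{9n}{1-\sigma}.$$
Blocks with $R_i=0$ can be ignored. In the first two steps, we fix another block and drop its index.

*Step 1: a linear lower bound.* We have
$$\|v\|_t^2=\sum_{j<\tau}\rho^{2j}|v_{t-j}|^2+\rho^{2\tau}\|v\|_{t-\tau}^2 ,$$
so the supremum of the sum over inputs and times is at least $\frac34R^2>(\frac56R)^2$. Hence there are vectors $\xi_j$ with $\sum_{j<\tau}|\xi_j|^2=1$ such that $\sum_{j<\tau}\rho^j\xi_j^\top v_{t-j}\ge\frac56R$ for some input and time. This expression is a convolution $\sum_{k\ge0}a_k^\top w_{t-k}$. Therefore
$$\|a\|_1\triangleq\sum_k|a_k|\ge\tfrac56R,\qquad\|v\|_t\ge\Big|\sum_{k=0}^ta_k^\top w_{t-k}\Big|,\tag{11}$$
where the second inequality holds for all inputs and times. Moreover, $a_{\tau+k}=(B^w)^\top(A^\top)^k\bar\xi$ for some vector $\bar\xi$ and all $k\ge0$.

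*Step 2: the tail.* We claim that
$$\sum_{k\ge J\tau}|a_k|\le\tfrac16\|a\|_1.\tag{12}$$
This is clear for $n=0$. Otherwise we use a Blaschke product, in the spirit of [12]. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$. For a vector polynomial $P$ of degree less than $n$,
$$\sum_{k\ge0}a_{\tau+k}\zeta^k=\frac{P(\zeta)}{\prod_l(1-\mu_l\zeta)}=\beta(\zeta)c(\zeta),$$
where
$$\beta(\zeta)\triangleq\prod_l\frac{\zeta-\bar\mu_l}{1-\mu_l\zeta},\qquad c(\zeta)\triangleq\frac{P(\zeta)}{\prod_l(\zeta-\bar\mu_l)}.$$

Each factor of $\beta$ equals $-\bar\mu+(1-|\mu|^2)\sum_{j\ge1}\mu^{j-1}\zeta^j$. The absolute sum of its coefficients is $1+2|\mu|\le3$. With weights $r^{-j}$, where $r\triangleq(1+\sigma)/2$, the sum is $|\mu|+(1-|\mu|^2)/(r-|\mu|)\le5$. Thus
$$\sum_j|\beta_j|\le3^n,\qquad\sum_{j\ge K}|\beta_j|\le5^nr^K .$$

On the unit circle, $1/\beta=\bar\beta$, so the Laurent coefficients of $c$ satisfy $\|c\|_1\le3^n\|a\|_1$. Only negative powers occur in $c$, since it vanishes at infinity and its poles lie inside the circle. Hence $a_{\tau+k}=\sum_{j>k}\beta_jc_{k-j}$, and
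$$\sum_{k\ge K}|a_{\tau+k}|\le15^nr^K\|a\|_1\le(15\mathrm e^{-9/2})^n\|a\|_1 .$$
As $\mathrm e^{9/2}>90$, this proves (12).

*Step 3: planks.* On the space of $J\tau$-periodic two-sided sequences with the peak norm, define
$$\phi_{i,j}(u)\triangleq\sum_{k\ge0}(a^i_k)^\top u_{j\tau-k},\qquad j=0,\dots,J-1 .$$
Aligning one period of $u$ with the first $J\tau$ coefficients and using (11) and (12) gives $\|\phi_{i,j}\|\ge\frac23\|a^i\|_1\ge\frac59R_i$. The plank theorem yields $u$ of peak at most one with $|\phi_{i,j}(u)|\ge5R_i/(9mJ)$ for all $i,j$.

Apply $u$ from time zero. At $t=l\tau$, the convolution in (11) differs from $\phi_{i,\,l\bmod J}(u)$ by a term that tends to zero. Hence $\|v^i\|_{l\tau}\ge R_i/(2mJ)$ for all large $l$. For $l\tau\le t<(l+1)\tau$,
$$\|v^i\|_t\ge\rho^{\tau-1}\|v^i\|_{l\tau}\ge\frac{R_i}{4mJ}.$$
The claim follows from $J\le18N+2$. ∎

### Proof of Lemma 4

The filters $b$ and $H$ have nonnegative impulse responses with sum one. From $(\zeta^{-1}-1)b=(1-\sigma)(1-b)$ we obtain $(\zeta^{-1}-1)H=h(1-b^\ell)$, and thus
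$$(\zeta^{-1}-1)F=h(1-b^\ell)^2,\qquad hF=(\zeta^{-1}-1)H^2.\tag{13}$$

(i) By (13), $|v_{t+1}-v_t|\le4h$, and the sum of $v$ over any interval has modulus at most $2/h$. Order the numbers $v^j_t$ in the window by $t+j/M$. Consecutive ones differ by at most $4h/M$. If all had modulus greater than $2h/M$, they would have the same sign. The sum of $v$ over the window would then exceed $2hW/M\ge2/h$ in modulus, a contradiction. So $|v^j_k|\le2h/M$ for some $j,k$. The claim follows because the increments of $v^j$ are also at most $4h$.

(ii) Choose $\zeta=\mathrm e^{-\mathrm i\omega}$ with $|\zeta-1|=h/3$. Then $|b|\le1$ and $|1-b|\le1/(3\ell)$, so $|1-b^j|\le\frac13$ for $j\le\ell$. This gives $|H|\ge\frac23$ and, by (13), $|F|\ge\frac4{27}$. With $\alpha=j/M$, passing from $v$ to $v^j$ multiplies the squared gain by $1-\alpha(1-\alpha)|\zeta-1|^2\ge\frac{35}{36}$.

Take $u_t=0.99\cos(\omega t+l\pi/2)$ for $l=0,1,2,3$. Since $|\cos|+|\sin|\ge1$, the average of $|v^j_t|$ is, up to a decaying transient, at least
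$$0.99\cdot\tfrac12\cdot\tfrac4{27}\sqrt{\tfrac{35}{36}}>\tfrac1{14}.$$
∎

### Proof of Theorem 2

Let $M=1$, and let $\mathbb E$ average over the inputs of Lemma 4(ii). Choose a ramp $s$ that is zero until the bound $\mathbb E|v_t|\ge\frac1{14}$ has set in, and then rises to $\frac1{14}$ with increments at most $\varepsilon/10$. For each input, set
$$p_t=s_t\frac{|v_t|}{\mathbb E|v_t|},\qquad d_t=-\frac{s_t-s_{t-1}}{\varepsilon},\tag{14}$$
with $p_t=0$ while $s_t=0$. Then $|p_t|\le|q_t|$ and $|w_t|^2\le0.99^2+0.1^2<1$. This mixture has $\mathbb Ey=0$ and $\mathbb Ez=s$, so Lemma 1 gives $\gamma_{\mathrm{lin}}\ge\frac1{14}$.

For any element of $\mathcal B$, the error $e=z-\underline z$ satisfies
$$e_t=\rho^2e_{t-1}+(1-\rho^2)p_t-\rho^2\varepsilon d_t .$$
The Cauchy–Schwarz inequality and (2) give $|e_t|\le\underline c_t$. At a time $k$ from Lemma 4(i),
$$(1-\rho^2)\|v\|_k^2\le4h^2(1-\rho^2)\sum_{l\ge0}(2l+1)^2\rho^{2l}=4h^2\,\frac{1+6\rho^2+\rho^4}{(1-\rho^2)^2}\le\frac{8h^2}{(1-\rho)^2}.$$
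By (8), the error of (7) is at most $3h/(1-\rho)$ for small $\varepsilon$. This is at most $12/N$ because $\ell\ge n/4$. ∎

### Proof of Theorem 3

Let $\ell=\lfloor(n-1)/2\rfloor$, $M=\lfloor m/3\rfloor$ and $g=\sqrt{1-\kappa^{-2}}$. We use $w=[u;d]$ and scalar signals $p^{j,i}$, where $0\le j<M$ and $i\in\{0,1,2\}$ is read cyclically. Set
$$q^{j,i}=[v^j;\ g\,p^{j,i-1}],\qquad z=p^{0,2}.$$
The measurements are $u$, the increment (6), and, for each $j$,
$$p^{j,0},\qquad2p^{j,1}-p^{j,2},\qquad p^{j,2}-z .$$
Unused states and blocks are left disconnected. By (2), $\max_i\|q^{j,i}\|_t^2\le\|v^j\|_t^2+g^2\max_i\|q^{j,i}\|_t^2$, which gives Assumption 2.

*Linear estimators.* Any $p$ with $|p^{j,i}_t|=\kappa|v^j_t|$ satisfies (2) with equality. On a finite horizon, mixing the signs produces every mean in the box $|p^{j,i}_t|\le\kappa|v^j_t|$. Take the four inputs, the ramp and the noise from (14), but let the ramp rise to $\kappa/14$. For each input, mix the signs so that the mean of $p^{j,i}_t$ is $\frac i2s_t|v^j_t|/\mathbb E|v^j_t|$. The overall mean of each triple is then $(0,s/2,s)$. Hence the mixture is silent and $\gamma_{\mathrm{lin}}\ge\kappa/14$.

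*The nonlinear estimator.* Fix $j$ and let $G^i_t\triangleq\|p^{j,i}\|_t^2-\|p^{j,0}\|_t^2$. Going around the cycle in (2) gives $|G^i_t|\le2\|v^j\|_t^2$. Since $(p^{j,i}_t)^2-(p^{j,0}_t)^2=G^i_t-\rho^2G^i_{t-1}$, the measured number $S\triangleq|p^{j,0}_t|$ satisfies
$$\big||p^{j,i}_t|-S\big|\le2\|v^j\|_t.\tag{15}$$

Let $\psi(x)\triangleq2\operatorname{sat}_S(x)-x$, where $\operatorname{sat}_S$ clips to $[-S,S]$. This function is 1-Lipschitz, and $\psi(2a-a')=a'$ for $a,a'\in\{\pm S\}$. Thus (15) implies
$$\big|\psi(2p^{j,1}_t-p^{j,2}_t)-p^{j,2}_t\big|\le8\|v^j\|_t .$$
Subtracting the measurement $p^{j,2}_t-z_t$ and choosing the best $j$ gives an estimate $\underline z_t$ with $\underline c_t=8\min_j\|v^j\|_t$.

For $k$ and $j$ from Lemma 4(i), the bound $\rho\le1/(3M)$ yields
$$\|v^j\|_k\le\frac{2h}{M(1-\rho)}+\frac{4h\rho}{(1-\rho)^2}\le\frac{6h}M .$$
By (8), the error is at most $50h/M$ for small $\varepsilon$. The claim follows from $h\le4/N$ and $M\ge m/5$. ∎

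### Proof of Theorem 4

Write $\lambda\triangleq\ln(1/\rho)$. The constants $c_1,c_2,\dots$ depend only on $n$, $\rho$ and $\sigma$.

*Upper bound.* Let $m\ge2$, $k\triangleq\lceil\sqrt{2\ln m/\lambda}\,\rceil$ and $K\triangleq k+n$, so that $\rho^{k^2/2}\le1/m$. Take a mixture that is silent until $T$. After a delay, we may assume that it vanishes before time $K$. We construct an input satisfying (4) at random.

Let $\chi(\zeta)\triangleq\det(I-\zeta A)$. Since the system is feedback-free,
$$e^i\triangleq\chi(\zeta)q^i=\sum_{l=0}^nP^i_l\zeta^lw$$
for some matrices $P^i_l$, and $\|e^i\|_t\le(1+1/\rho)^n\|q^i\|_t$. The coefficients of $1/\chi$ are dominated by those of $(1-\sigma\zeta)^{-n}$. With $r\triangleq(1+\max\{\rho,\sigma\})/2$, this gives
$$\|q^i\|_t\le\sum_{j\ge0}\rho^j|q^i_{t-j}|\le c_1\sum_{j\ge0}r^j\sum_l|P^i_lw_{t-j}| .$$
Define
$$\Gamma_t\triangleq(1-r)\sum_{j\ge0}r^j\,\mathbb E[w_{t-j}w_{t-j}^\top],\qquad\beta_{i,t}^2\triangleq\sum_l\operatorname{tr}\big(P^i_l\Gamma_t(P^i_l)^\top\big).$$
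Then $\operatorname{tr}\Gamma_t\le1$ and, by the Cauchy–Schwarz inequality,
$$\mathbb E\|q^i\|_t\le c_2\beta_{i,t}.\tag{16}$$

Now drive the system with independent centered Gaussian vectors $u_s$ of covariance $\frac1K\sum_{t=s}^{s+K-1}\Gamma_t$. Fix $t\ge K$ and a scalar component $e$ of the resulting signal $e^i$. Let $\beta^2$ be the contribution of this component to $\beta_{i,t}^2$, and suppose that $\beta>0$.

The samples $e_t,\dots,e_{t-k+1}$ depend only on $u_{t-K+1},\dots,u_t$, whose covariances dominate $\Gamma_t/K$. Their covariance matrix therefore dominates that of $k$ consecutive samples of a stationary moving average of order at most $n$ and variance $\beta^2/K$. By spectral factorization, this moving average can be generated from unit white noise by a real polynomial $f_0\prod_{l=1}^n(1-\vartheta_l\zeta)$ with $|\vartheta_l|\le1$. Hence $|f_0|\ge2^{-n}\beta/\sqrt K$. Each of its samples has conditional variance at least $f_0^2$ given the earlier ones, so the covariance determinant is at least $f_0^{2k}$.

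The event $\|e\|_t<x\beta$ confines the $k$ samples to a box with sides $2x\beta\rho^{-j}$, $0\le j<k$. Choose $x\triangleq\rho^k/(24\cdot2^nK^{3/2})$. Bounding the Gaussian density by its maximum gives
$$\Pr(\|e\|_t<x\beta)\le(2^n\sqrt K\,x)^k\rho^{-k^2/2}\le\frac1{24Km}.$$
If $\|e^i\|_t<x\beta_{i,t}/2$, then the components for which this event occurs carry more than half of $\beta_{i,t}^2$. By Markov's inequality, this has probability at most $1/(12Km)$. For $t<K$, it cannot happen because $\beta_{i,t}=0$.

Call $t$ *bad* if $|u_t|^2>12K$ or if $\|e^i\|_t<x\beta_{i,t}/2$ for some $i$. This event has probability at most $1/(6K)$ and depends only on $u_{t-K+1},\dots,u_t$. The local lemma with $s=2K-1$ yields a realization with no bad $t\le T$. Divide it by $\sqrt{12K}$ and truncate it after $T$. By (16), it satisfies (4) with $\delta=\rho^k/(c_3K^2)$. Lemmas 1 and 2 give
$$\Pi(m)\le1+2c_3K^2\rho^{-k}\le c_4\,(\ln m)\exp\sqrt{2\lambda\ln m}.$$

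*Lower bound.* We use the pigeonhole argument behind Siegel's lemma. For an integer $k\ge1$, let $n_w$ be the smallest integer with
$$(k+1)^{n_w}>2^k\rho^{-k(k+1)/2}.\tag{17}$$
Consider the static system with one scalar block $q^a=a^\top w$ for each nonzero $a\in\{-k,\dots,k\}^{n_w}$. Let $z$ be one of the signals $p^a$, and measure $w$ and all differences $z-p^a$. We have $n_w=O(k^2)$, and the number $m_k$ of blocks satisfies
$$\ln m_k\le n_w\ln(2k+1)=(1+o(1))\lambda k^2/2.\tag{18}$$

Let $w_0$ be uniformly distributed on the signed coordinate vectors, and set $p^a_0=|a^\top w_0|/\|a\|_1$, where $\|a\|_1=\sum_l|a_l|\ge1$. This mixture is admissible, and $\mathbb Ep^a_0=1/n_w$ for all $a$. It is silent at time zero, so $\gamma_{\mathrm{lin}}\ge1/n_w$.

Now take any input and any time $t$, and put $S\triangleq k\sqrt{n_w}$. For each $j<k$, divide $[-S,S]$ into $\lceil\rho^{j-k}\rceil\le2\rho^{j-k}$ equal intervals. By (17), there are two distinct points of $\{0,\dots,k\}^{n_w}$ whose inner products with $w_{t-j}$ lie in the same interval for every $j<k$. Their difference $a$ satisfies $\rho^j|q^a_{t-j}|\le2S\rho^k$ for $j<k$, and $|q^a|\le S$ at all times. Thus
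$$\min_a\|q^a\|_t\le S\rho^k\sqrt{4k+(1-\rho^2)^{-1}} .$$
The estimator that outputs the measurement $z_t-p^a_t$ for a minimizing $a$ has error $|p^a_t|\le\|q^a\|_t$. Consequently,
$$\ln\Pi(m_k)\ge\lambda k-O(\ln k).$$

Since disconnected states and blocks can be added, this system is admissible for every $n$, and $\Pi$ is nondecreasing. For any fixed $\theta\in(0,1)$, the choice $k=\lfloor\theta\sqrt{2\ln m/\lambda}\rfloor$ gives $m_k\le m$ for large $m$ by (18). Letting $\theta\to1$ completes the proof. ∎
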